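# Chains, trees and rings: a complexity classification of geometry-informed colocalization

Claude

*Autonomous unpublished manuscript*

Geometry-informed colocalization asks for the largest number of disjoint particle assemblies in a multi-color point cloud. A graph $H$ on the color channels prescribes which particles must lie within a threshold distance. When $H$ is a chain, the MultiMatch method solves this problem by a network flow. We classify its worst-case complexity for every fixed connected $H$. All geometries other than chains are NP-hard, already in the plane. For every tree and every fixed $\varepsilon>0$, the optimum in a planar image can nevertheless be approximated within a factor $1-\varepsilon$ in polynomial time, with no bound on the particle density and no relaxation of the threshold. A matching of this expected size is obtained by randomized rounding of a strengthened multi-marginal transport program. No such approximation scheme exists for a geometry containing a cycle unless the Exponential Time Hypothesis fails. In three dimensions, none exists for any branched tree unless P = NP.

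---

Object-based colocalization analysis starts from one list of particle coordinates per color channel and groups the particles into copies of a molecular complex. With three or more channels, the result depends on which pairs of stainings are required to be close. Naas et al. [1] made this geometry part of the model. Their method, MultiMatch, treats chains, in which only consecutive colors are constrained. It finds a largest family of disjoint chains by reducing an unbalanced multi-marginal optimal transport (OT) problem to a network flow.

Many complexes are branched or contain rings. For tree-structured costs the transport problem remains tractable [2], but its solutions can be fractional and then do not describe a matching. Naas et al. point out this obstacle and leave tree-like arrangements open. The underlying question is for which geometries an optimal one-to-one matching can be computed, or at least approached.

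The problem is a special case of $k$-dimensional matching, where local search guarantees a fraction $3/(k+1)-\varepsilon$ of the optimum [3]. The shifting technique [4] gives approximation schemes for packing problems when the points have bounded density [5], or when the selected objects must be mutually non-adjacent [6]. Neither condition holds here. The whole image may fit into a disk whose radius is the threshold, and an optimal matching may use every particle. Planar three-index assignment is known to be NP-hard for other objectives [7]. We are not aware of an earlier approximation scheme for a branched geometry at unbounded density, or of an inapproximability result for this problem in the plane.

Here we answer the question for every connected geometry and every dimension $d\ge2$. The negative answers are conditional on standard complexity assumptions.

## Results

### Classification of colocalization geometries

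Fix a connected graph $H$ on $k\ge2$ colors. An *assembly* consists of one particle of each color, such that particles whose colors are adjacent in $H$ have Euclidean distance at most $t$. We want as many disjoint assemblies as possible. An *approximation scheme* computes this maximum within a factor $1\pm\varepsilon$, in polynomial time for each fixed $\varepsilon>0$.

**Table 1 | Worst-case complexity of optimal $H$-matching.** ETH is the Exponential Time Hypothesis.

| Geometry $H$ | Plane | Dimension $d\ge3$ |
|---|---|---|
| Chain | Exactly solvable in polynomial time [1] | Exactly solvable in polynomial time [1] |
| Branched tree | NP-hard (Theorem 7), **has an approximation scheme** (Theorem 6) | NP-hard, no scheme unless P = NP (Theorem 7) |
| Contains a cycle | NP-hard, **no scheme under ETH** (Theorem 9) | NP-hard, no scheme under ETH (Theorem 9) |

### Tree-like assemblies in planar images

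The algorithm adds one type of constraint to the transport program: on each set of boundedly many particles, the plan must be a mixture of integral packings. For planar trees this reduces the relative integrality gap to $\varepsilon$ at every density. The running time is $f(\varepsilon)\,n^{O(k)}$ for $n$ particles. Channel-specific thresholds are allowed, as is a weighted combination of several tree-like structures.

The proof divides the links of a matching into two classes. Links in a *ladder* can exchange partners, so a fractional solution can be spread out over them. The remaining links form boundedly many *combs*, within which no exchange is possible.

Combs obey a rigidity law. When two combs share a run of particles, their links at these particles are almost collinear. A connected network of such links therefore moves only slowly through the space of lines, and it can be cut into bounded pieces at little cost ("Methods" section).

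### Rings and three-dimensional images

For a geometry with a cycle, ETH rules out distinguishing in polynomial time between planar images in which all particles can be matched and images in which a fixed fraction must remain unmatched. A cycle converts one-sided distance constraints into equalities. These can encode arbitrary order-preserving maps between groups of particles, which is enough to simulate a probabilistically checkable proof.

In three dimensions the rigidity law fails. A ball can select a row or a column of a saddle-shaped point cloud, and a single branching then suffices for inapproximability.

## Discussion

Chains are exactly the geometries that can be matched optimally in polynomial time, unless P = NP. In the plane, and under ETH, trees are exactly the geometries that can be matched almost optimally. The extension proposed by Naas et al. is therefore possible in the approximate sense, and it cannot be carried further to rings or to three-dimensional images.

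Limitations: All statements concern the worst case, exact thresholds and the number of assemblies. The function $f(\varepsilon)$ is enormous, so the scheme is not a practical implementation. The hard instances are very crowded and contain distances far below optical resolution. At bounded density, shifting gives a scheme for every $H$. We do not know whether ETH can be replaced by P ≠ NP for rings. Whether a matched assembly is a real complex is a separate, statistical question.

## Methods

### Optimal $H$-matching

Fix $H$ and rational thresholds $t_{ij}>0$ on its edges. An image consists of finite sets $X^{(1)},\dots,X^{(k)}\subset\mathbb Q^d$, with $n$ particles in total. Particles of different colors are distinct even if their coordinates agree.

**Definition 1.** (Matching). A *bond* is a pair $(p,q)\in X^{(i)}\times X^{(j)}$, where $ij$ is an edge of $H$ and $|p-q|\le t_{ij}$. An *assembly* contains one particle of each color and has a bond along every edge of $H$. A *matching* is a family of disjoint assemblies, and $\mathrm{OPT}$ is its maximal size.

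Let $x=(x_e)$ be a nonnegative vector indexed by assemblies. Its *mass* is $\sum_e x_e$. The *load* of a set $S$ of particles is $\sum_{e\supseteq S}x_e$.

**Definition 2.** (Local consistency). For a set $U$ of particles and $\emptyset\ne T\subseteq U$, put
$$x_U(T)=\sum_{e:\ e\cap U=T}x_e .$$
We call $x$ *consistent on $U$* if some random family of pairwise disjoint subsets of $U$ contains each such $T$ with probability $x_U(T)$. Let $\mathrm{LP}_R$ be the maximal mass of a vector that is consistent on every $U$ with $|U|\le R$.

For $R=1$ these are the marginal constraints of unbalanced transport. Larger $R$ gives a hierarchy in the spirit of Sherali and Adams [8]. Clearly $\mathrm{OPT}\le\mathrm{LP}_R$, and consistency is preserved when entries of $x$ are decreased.

### Ladders and combs

In this and the next two subsections, $d=2$ and $H$ is a tree. We scale the smallest threshold to $1$ and assume that the image lies in $[0,L]^2$. Constants $C$ may depend on $H$, the thresholds and $L$. Divide the square into cells of diameter at most $0.01$.

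**Definition 3.** (Bundles, ladders and combs). A *bundle* is a set of disjoint bonds $(p,q)$ for one edge of $H$, with threshold $t$, such that all $p$ lie in one cell $P$ and all $q$ in one cell $Q$. These are its two *sides*.

- Two of its bonds are *separated* if $|p-q'|>t$ and $|p'-q|>t$.
- A *comb* is a bundle of pairwise separated bonds.
- A *ladder* of length $J$ is a sequence $(p_1,q_1),\dots,(p_J,q_J)$ in a bundle with $|p_a-q_b|\le t$ whenever $a\le b$.

**Lemma 1.** In any bundle and for any $J$, one can find in polynomial time either a ladder of length $J$ or a partition into fewer than $2^J$ combs.

**Proof.** We show that being separated is the comparability relation of a partial order. This is trivial if there is no separated pair.

Otherwise all distances between $P$ and $Q$ lie within $0.02$ of $t$. Choose the horizontal axis along one bond, and let subscripts $1,2$ denote coordinates. For $p\in P$ and $q\in Q$,
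$$|p-q|\le t\iff p_1\ge f_q(p_2),\qquad f_q(y)=q_1-\sqrt{t^2-(y-q_2)^2}.$$
On the vertical range of $P$, the slope of $f_q$ is at most $0.03$ in absolute value. The difference $f_{q'}-f_q$ is strictly decreasing if $q'_2>q_2$ and constant if $q_2'=q_2$.

For separated bonds $e=(p,q)$ and $e'=(p',q')$ we have
$$f_q(p_2)\le p_1<f_{q'}(p_2),\qquad f_{q'}(p_2')\le p_1'<f_q(p_2').\tag{1}$$
Thus $f_{q'}-f_q$ is positive at $p_2$ and negative at $p_2'$. It follows that $p_2'-p_2$ and $q_2'-q_2$ are nonzero and have the same sign. Write $e\prec e'$ when this sign is positive. The slope bound and (1), together with the symmetric argument for $Q$, give
$$|p_1-p_1'|\le0.03\,|p_2-p_2'|,\qquad |q_1-q_1'|\le0.03\,|q_2-q_2'|.\tag{2}$$

Suppose $e\prec e'\prec e''$. The decreasing function $f_{q''}-f_{q'}$ is positive at $p_2'$ and hence at $p_2$. So $p_1<f_{q'}(p_2)<f_{q''}(p_2)$. Likewise $p_1''<f_{q'}(p_2'')<f_q(p_2'')$. Therefore $e\prec e''$.

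Dilworth's theorem, in its algorithmic form, now gives fewer than $2^J$ combs or $2^J$ pairwise non-separated bonds. In the second case, orient each pair as $e\to e'$ so that $|p-q'|\le t$. This tournament contains a transitive subtournament on $J$ vertices, obtained by repeatedly choosing a vertex and keeping the larger of its two neighborhoods. That subtournament is a ladder. □

### Unions of combs

Describe the line through a bond $e=(p,q)$ by $\Lambda(e)=(\Pi,\Pi p)\in\mathbb R^6$, where $\Pi$ is the orthogonal projection onto its normal direction. If $p=q$, use any line through $p$. We equip $\mathbb R^6$ with the maximum norm. Two facts follow from the definition.

- A point of $[0,L]^2$ on the line of $e$ is within $C\|\Lambda(e)-\Lambda(e')\|$ of the line of $e'$.
- If two lines meet in $[0,L]^2$ at an angle $\varphi$, their descriptions differ by at most $C|\sin\varphi|$.

**Lemma 2.** Let $\mathcal C$ be a comb with at least two bonds. In the coordinates of Lemma 1, put $s(e)=p_2+q_2$.

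*Part 1:* For $e,e'\in\mathcal C$,
$$|p-p'|+|q-q'|\le2|s(e)-s(e')|\le C\|\Lambda(e)-\Lambda(e')\|.$$

*Part 2:* Let $e^-\prec e\prec e^+$ belong to $\mathcal C$, with endpoints $p^-,p,p^+$ on one side. Suppose these three particles also lie on one side of a comb $\mathcal C'$, and let $f$ be the bond of $\mathcal C'$ at $p$. Then
$$\|\Lambda(e)-\Lambda(f)\|\le C\big(s(e^+)-s(e^-)\big).$$

**Proof.** *Part 1:* The first inequality follows from (2), because the two vertical differences have the same sign. The line of $e'$ has slope at most $0.03$ in absolute value. By (2), its distances from $p$ and $q$ are at least $|p_2-p_2'|/2$ and $|q_2-q_2'|/2$. This gives the second inequality.

*Part 2:* Put $\sigma=s(e^+)-s(e^-)$ and $\tau^\pm=(p^\pm-p)/|p^\pm-p|$. Let $u,u^\pm,v$ be the unit directions of $e,e^\pm,f$, pointing away from the shared particles. All these bonds have length at least $0.98$. We use the implication
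$$|z-y'|>|z-y|\ \Longrightarrow\ \langle y'-y,\,z-y\rangle<\tfrac12|y'-y|^2 .$$
In a comb, each particle is closer to its partner than to any other particle on its partner's side. Together with Part 1, this yields
$$\langle\tau^\pm,u\rangle\le C\sigma,\qquad\langle-\tau^\pm,u^\pm\rangle\le C\sigma,\qquad\langle\tau^\pm,v\rangle\le C\sigma .$$
Part 1 also gives $|u^\pm-u|\le C\sigma$. Hence $|\langle\tau^\pm,u\rangle|\le C\sigma$.

Let $w$ be the upward unit normal of $u$. By (2), $\tau^+$ points almost vertically upward and $\tau^-$ almost vertically downward. Therefore $|\tau^\pm\mp w|\le C\sigma$. The two inequalities for $v$ now give $|\langle w,v\rangle|\le C\sigma$. Both lines pass through $p$, so the claim follows. □

The next proof uses the random-radius argument for geometric separators [9,10], applied in the space of lines.

**Proposition 3.** Let a multigraph on the particles be a union of $m$ combs, and let $0<\eta<1$. In polynomial time one can delete at most a fraction $\eta$ of its bonds so that every component has at most $Cm^3/\eta$ particles.

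**Proof.** Fix an integer $J>m$ and identify each bond $e$ with $\Lambda(e)$. Repeat the following while at least $J$ bonds remain.

Choose a cube centered at a bond that contains at least $J$ bonds and has minimal radius $\rho$. Bonds of one comb have distinct lines, so $\rho>0$. Call the concentric cube of radius $2\rho$ the large cube. It splits into $5^6$ cubes of side less than $\rho$. By minimality, it contains fewer than $5^6J$ bonds.

Take a concentric cube whose radius is uniform in $[\rho,2\rho]$. Call a particle *split* if it belongs to a bond inside this cube and to a bond outside. We claim that the expected number of split particles is at most $Cm^2$.

Fix an ordered pair of combs and one side of each. List the particles common to these sides in the order of the first comb. Let $e^h$ and $f^h$ be the two bonds at the $h$-th particle. Only indices with $e^h$ in the large cube matter. For the first and last such index, bound the probability of a split by $1$. For each other index, Part 2 of Lemma 2 gives
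$$\mathbb P(e^h\text{ inside},\ f^h\text{ outside})\le C\,\frac{s(e^{h+1})-s(e^{h-1})}{\rho}.$$
By Part 1, the values of $s$ between the first and last index span an interval of length at most $C\rho$. The sum over $h$ is thus at most $C$, which proves the claim.

Choose a radius with at most $Cm^2$ split particles, by trying all combinatorially different radii. Delete the at most $Cm^3$ bonds at these particles. Set aside the remaining inside bonds, which now share no particle with the outside bonds.

Each round disposes of at least $J$ bonds and deletes at most $Cm^3$. Taking $J$ to be a sufficiently large multiple of $m^3/\eta$ completes the proof. □

### Rounding a locally consistent plan

We need an algorithmic form of the fractional Frankl–Rödl–Pippenger theorem [11]. For completeness we give a proof, following Spencer's branching argument [12].

**Lemma 4.** For every $k$ and $0<\gamma<1/2$ there is $\delta>0$ with the following property. Let a hypergraph with edges of size at most $k$ have weights $W_e\ge0$. Suppose each vertex $v$ has load $\ell_v\le1$ and each pair has load at most $\delta$. Then one can sample in polynomial time a matching that contains each $e$ with probability at least $(1-2\gamma)W_e$.

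**Proof.** For times $s\in[0,1-\gamma]$, run independent Poisson clocks of rate $W_e(1-s)^{-|e|}$ on the edges and $(1-\ell_v)/(1-s)$ on the vertices. Initially all vertices are alive. A vertex dies when its clock rings. If an edge rings while all its vertices are alive, it is selected and they die.

Whether the vertices of $e$ are alive at time $s$ can be decided by exploring backward in time. Reveal the earlier rings at these vertices and at their edges, and recurse on the other vertices of each ringing edge.

Consider first the branching process in which every occurrence of a vertex receives fresh clocks. Its survival probabilities satisfy $a_v(0)=1$ and
$$a_v'=-a_v\Big[\sum_{e\ni v}W_e(1-s)^{-|e|}\prod_{u\in e\setminus v}a_u+\frac{1-\ell_v}{1-s}\Big].$$
The unique solution is $a_v(s)=1-s$. The total rate at a vertex is at most $\gamma^{-k}$, and times decrease along branches. The expected number of vertices in the process is therefore at most $k\exp(k\gamma^{-k})$.

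Reveal the rings one at a time. The true exploration can be coupled to the branching process until a further ring occurs, in either of them, on an edge with two discovered vertices. While at most $M$ vertices have been discovered, this has probability $O(M^2\delta\gamma^{-k})$. Choose $M$ large by Markov's inequality and then $\delta$ small. The coupling then fails with probability at most $\gamma^{k+1}$, and $e$ is selected with probability at least
$$\int_0^{1-\gamma}W_e(1-s)^{-|e|}\big[(1-s)^{|e|}-\gamma^{k+1}\big]\,ds\ge(1-\gamma)^2W_e .\qquad\square$$

**Proposition 5.** Let $1/\gamma\ge3$ be an integer. There is $R^*$, depending only on $\gamma$, $H$, the thresholds and $L$, with the following property. Given $x$ with particle loads at most $1$ and mass $\mu\ge1$, one can deterministically compute one of the following:

- a matching of size at least $\mu$;
- disjoint sets of at most $R^*$ particles such that, if $x$ is consistent on each of them, a matching of expected size at least $(1-O(\gamma))\mu$ can be sampled.

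The constants in $O(\cdot)$ depend only on $k$. The running times are polynomial, with exponent $O(k)$ independent of $\gamma$.

**Proof.** We use a decreasing sequence of scales $\theta_a$ and, for each $a$, an increasing sequence of lengths $J_b$. Both are indexed by $1,\dots,1/\gamma+1$ and are specified at the end.

**Step 1: Layers.** Put $N=\lceil n^k/\gamma\rceil$. Form a multiset $\mathcal E$ with $\lfloor Nx_e\rfloor$ copies of each assembly $e$. It has between $(1-\gamma)N\mu$ and $N\mu$ members, and each particle lies in at most $N$ of them. Greedy coloring divides $\mathcal E$ into $kN$ matchings, called *layers*. If a layer has at least $\mu$ members, output it. Assume from now on that none does.

The *frequency* of a set of one or two particles is the number of members containing it, divided by $N$. Each member contains at most $k^2$ such sets. For some $a\le1/\gamma$, therefore, at most $k^2\gamma N\mu$ members contain a set with frequency in $(\theta_{a+1},\theta_a]$. Delete these members without updating the frequencies.

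Write $\theta=\theta_a$ and $\kappa=\theta_{a+1}$. Each particle or pair in a remaining member is either *heavy*, with frequency above $\theta$, or *light*, with frequency at most $\kappa$. There are at most $k^2\mu/\theta$ heavy sets.

**Step 2: Relinking ladders.** The bonds of each layer form at most $m_0$ bundles, where $m_0$ depends only on $H$ and $L$. In each bundle, remove ladders of length $J_{1/\gamma+1}$ until Lemma 1 returns a partition into combs. Continue with the next smaller length, and so on.

For some $b\le1/\gamma$, the ladders of length $J_b$ contain at most a fraction $\gamma$ of all bonds. Fix this $b$. Call a bond *rigid* if it remains after the stage with length $J_b$. The rigid bonds of a layer form at most $m_02^{J_b}$ combs. The components of a member under its rigid bonds, including isolated particles, are its *pieces*.

Drop the bonds in the ladders of length $J_b$, and put $K=\gamma J_{b+1}$. For each longer ladder, choose an independent uniform shift $r\in\{1,\dots,K\}$. Replace its bonds by the bonds $(p_h,q_{h+r})$ for which both indices exist. This loses at most a fraction $\gamma$ of the ladder.

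Each particle still has at most one bond toward each adjacent color. Since $H$ is a tree, every component of a relinked layer has at most one particle of each color. It is an assembly unless one of its particles lacks a bond. Only $O(\gamma N\mu)$ bonds have been lost, so the relinked layers contain $(1-O(\gamma))N\mu$ assemblies in total.

For particles $u,v$ in different pieces of a layer,
$$\mathbb P(u\text{ and }v\text{ lie in one relinked assembly})\le1/K.\tag{3}$$
To see this, follow from $u$ the path in $H$ toward the color of $v$. To reach $v$, it must leave the piece of $u$ through a ladder, and this ladder does not depend on the shifts. Its different shifts lead to different particles. The later steps use other edges of $H$, so they are independent of this shift, and they are injective. Given the other shifts, at most one value leads to $v$.

**Step 3: Bounded parts.** A layer *witnesses* a pair if the pair lies in one of its pieces. Call a heavy pair *persistent* if at least $\gamma\theta N$ layers witness it, and weight it by the number of layers that do. The total weight is at most $k^2N\mu$.

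By averaging over the $kN$ layers, any family of persistent pairs has at least a fraction $\gamma\theta/k$ of its weight witnessed by a single layer. Greedy selection thus gives
$$M=\lceil k/(\gamma^2\theta)\rceil$$
layers that witness all persistent pairs, except for at most a fraction $e^{-1/\gamma}\le\gamma$ of their weight.

These layers have at most $Mk\mu$ rigid bonds, forming at most $Mm_02^{J_b}$ combs. Apply Proposition 3 with $\eta=\gamma/M$. It deletes at most $\gamma k\mu$ bonds and leaves components of at most $R$ particles. The bound $R$ does not depend on $K$ or $\kappa$.

We use these components only to define a partition. The heavy particles in each component form a *heavy part*. Every other heavy particle is a heavy part by itself, and each light particle is a *light part*. The heavy parts are the sets that we output. Suppose that $x$ is consistent on each of them.

Call a piece *bad* if it contains a heavy pair whose particles lie in different parts. Such a pair is of one of three types.

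- It is not persistent. These pairs lie in at most $(k^2\mu/\theta)\gamma\theta N$ pieces.
- It is persistent but not witnessed by a selected layer. These pairs lie in at most $\gamma k^2N\mu$ pieces.
- It lies in a piece of a selected layer that contains a deleted bond. There are at most $\gamma k^3\mu$ such pairs, each in at most $N$ pieces.

Hence there are $O(\gamma N\mu)$ bad pieces.

**Step 4: A new plan.** Call a relinked assembly *good* if it has no bad piece and no part meets two of its pieces. Let $x'_e$ be $1/N$ times the expected number of layers in which $e$ appears as a good assembly. It can be computed exactly, since the assembly through a given particle of a layer has at most $K^{k-1}$ possible outcomes.

By (3), the condition on parts discards mass at most $(k^2\mu/\theta)R/K$. If $K\ge R/(\gamma\theta)$, then $x'$ has mass $(1-O(\gamma))\mu$.

Under $x'$, light particles have load at most $\kappa$. A pair from different parts that lies in one piece of a good assembly must be light. With (3), this shows that
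$$\text{each pair from different parts has load at most }\delta':=\kappa+1/K.\tag{4}$$

Moreover, $x'$ is consistent on each heavy part $U$. Start with the random family provided by $x$. For each of its sets $T$, choose at most one member $e\in\mathcal E$ with $e\cap U=T$, giving each probability $1/(Nx_U(T))$. Replace $T$ by the nonempty intersections of the pieces of $e$ with $U$. Retain each intersection with the probability that its piece ends up in a good assembly. The resulting sets are disjoint. A good assembly meets $U$ in at most one piece, so their marginals are exactly $x'_U$.

**Step 5: Sampling.** A *trace* of an assembly is a nonempty intersection with a heavy part. For a trace $T\subseteq U$, write $\pi(T)=x'_U(T)$. Put $\alpha=\gamma\theta2^{-R}$ and discard all assemblies having a trace with $\pi(T)<\alpha$. This loses mass at most $k^2\gamma\mu$.

Sample the families of Step 4 independently in the heavy parts. Let $I_T$ indicate that $T$ is sampled. For each remaining assembly, put
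$$W_e=x'_e\prod_{T\text{ a trace of }e}\frac{I_T}{\pi(T)} .$$
Then $\mathbb EW_e=x_e'$ and $W_e\le\alpha^{-k}x_e'$.

Regard the assemblies with $W_e>0$ as hyperedges whose vertices are the sampled traces and the light particles. Disjoint hyperedges give disjoint assemblies. By (4), all pair loads are at most $\alpha^{-k}\delta'$. The same bound holds for the loads of light particles.

Condition on $I_T=1$. The load $\ell_T$ has mean at most $1$. Two of its summands are independent unless their assemblies meet a common heavy part other than that of $T$. For a fixed assembly, these other parts contain at most $kR$ particles. Thus (4) gives
$$\operatorname{Var}(\ell_T\mid I_T=1)\le\alpha^{-2k}kR\delta'=:V.$$
Delete all hyperedges at traces with $\ell_T>1+\gamma$. Since $\sum_T\pi(T)\le k\mu$, the expected weight lost is at most $2k\mu V/\gamma^2$.

If $\delta'$ is small enough, this loss is at most $\gamma\mu$, and Lemma 4 applies to the remaining weights divided by $1+\gamma$. It yields a matching of expected size $(1-O(\gamma))\mu$.

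**Step 6: Choice of scales.** Put $\theta_1=1/2$. Given $\theta_a$, start with $J_1=1/\gamma$. Given $J_b$, the numbers $M$, $R$ and $\alpha$ are determined. Steps 4 and 5 require only that $K$ be large and $\kappa$ small in terms of these numbers.

Choose $J_{b+1}$ accordingly, as a multiple of $1/\gamma$. After all lengths for this $a$ have been chosen, take $\theta_{a+1}$ small enough for every $b$. Finally, let $R^*$ be the largest value of $R$. □

### The approximation scheme for trees

**Theorem 6.** Fix a tree $H$, its thresholds and $\varepsilon>0$. The following hold for all planar images.

*Part 1:* There is $R^*$, independent of the image, with
$$(1-\varepsilon)\mathrm{LP}_{R^*}\le\mathrm{OPT}\le\mathrm{LP}_{R^*}.$$

*Part 2:* A deterministic algorithm computes $\mathrm{OPT}$ within a factor $1\pm\varepsilon$. A randomized algorithm outputs a matching of expected size at least $(1-\varepsilon)\mathrm{OPT}$. Both take time $f(\varepsilon)\,n^{O(k)}$, up to a polynomial factor in the bit length of the coordinates.

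*Part 3:* Both statements extend to a fixed finite family of trees on subsets of the colors, with fixed positive integer weights, when the total weight of disjoint assemblies is maximized.

**Proof.** *Part 1:* Take $\gamma$ small relative to $\varepsilon$. Every assembly has diameter less than $D=k\max t_{ij}$. Following [4], consider the square grids of mesh $L=D/\gamma$, shifted diagonally by $0,D,\dots,L-D$. At most two of these grids cut a given assembly. Thus some grid cuts at most a fraction $2\gamma$ of any given matching, or of the mass of any given plan.

Restrict an optimal solution of $\mathrm{LP}_{R^*}$ to the squares of such a grid, and apply Proposition 5 in each square. A square with mass in $(0,1)$ contains an assembly and needs no rounding. This proves Part 1.

*Part 2:* We try all grids and treat their squares separately. In one square, fix an integer $1\le\mu\le n$. Consider the polytope of plans with mass $\mu$ that are consistent on all sets of size at most $R^*$. It is nonempty if $\mu\le\mathrm{OPT}$. Its consistency inequalities have coefficients whose encoding length depends only on $R^*$.

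Given a separation oracle, the ellipsoid method decides whether a rational polytope is empty, in time polynomial in its dimension and in the encoding length of its inequalities [13]. We use it in the round-or-cut manner of [14]. At a query point, check nonnegativity, mass and particle loads. Then run Proposition 5 and test consistency on the sets that it returns. If a test fails, return a violated defining inequality. Otherwise accept and stop.

If the procedure never accepts, all its answers were valid separations, and the polytope is empty. So every $\mu\le\mathrm{OPT}$ is accepted. Conversely, each accepted $\mu$ comes with a random matching of expected size at least $(1-O(\gamma))\mu$. Take the largest accepted value in each square, sum over the squares, and maximize over the grids.

*Part 3:* Label each assembly by its tree, and form bundles separately for the edges of each tree. Relinking then preserves the type of an assembly. In Step 1 of Proposition 5, stop if a layer reaches the objective value of $x$. Otherwise every layer has $O(\mu)$ members, which is all that Step 3 needs. Mass and objective value agree up to fixed factors, so a loss of mass $O(\gamma\mu)$ is a relative loss $O(\gamma)$ in value. In Part 2, prescribe the objective value instead of the mass. □

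### Hardness for branched trees

In all hardness proofs, every threshold equals $1$. We use the expansion
$$|(o+u+\epsilon v')-(o+\epsilon v)|=1+\epsilon\langle v'-v,u\rangle+O(\epsilon^2|v'-v|^2),\qquad|u|=1.\tag{5}$$
All relevant distances will differ from $1$ by at least an inverse polynomial in the size of the instance. We may therefore round coordinates to short rationals and separate coinciding particles.

**Theorem 7.** Let $H$ be a tree that is not a chain.

*Part 1:* Computing $\mathrm{OPT}$ in the plane is NP-hard.

*Part 2:* In dimension $d\ge3$, approximating $\mathrm{OPT}$ within some fixed factor greater than $1$ is NP-hard.

**Proof.** Choose a *center* color of degree at least three and three adjacent *arm* colors. Removing these three edges splits $H$ into four subtrees. We will put the particles of each of the four chosen colors near a base point. For every other color, put sufficiently many particles near the base point of its subtree. Its constraints then always hold.

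*Part 1:* Numerical three-dimensional matching is strongly NP-complete [15]. Its input consists of three lists of $m$ integers, with total sum $mB$. It asks for a partition into triples of sum $B$, each with one entry from every list.

Let $u_1,u_2,u_3$ be unit vectors with sum zero. For each triple of entries $(a_1,a_2,a_3)$ with sum $B$, put a center at $\epsilon v$, where $\langle v,u_i\rangle=a_i-B/3$. For each entry $a$ of list $i$, put a particle of arm $i$ at
$$\big(1+\epsilon(a-B/3-1/2)\big)u_i .$$
For small $\epsilon$, (5) shows that this particle is bonded to the center exactly when $a\le a_i$.

A matching of size $m$ uses all arm particles. Summing its $3m$ inequalities gives $mB$ on both sides, so all are equalities. Such a matching therefore exists exactly when the required partition does.

*Part 2:* Maximum independent set in cubic graphs is NP-hard to approximate within some fixed factor greater than $1$ [16]. We use a standard path replacement; related geometric encodings appear in [17]. Number the vertices and edges of a cubic graph. For a vertex $y$ with incident edges $a<b<c$, create five centers in row $y$ of an integer grid, in the columns
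$$2a,\quad 2a+1,\quad 2b,\quad 2b+1,\quad 2c .$$
Number them $1,\dots,5$ within the row. Each arm color partitions the centers into groups:

- the first arm uses $\{1,2\},\{3,4\},\{5\}$ in each row;
- the second arm uses $\{1\},\{2,3\},\{4,5\}$ in each row;
- the third arm groups the two centers in each even column and leaves the others single.

Suppose each group has one arm particle, bonded to exactly its centers. A row contributes at most three assemblies, and it contributes three only by using centers $1,3,5$. The rows that do so form an independent set, and every other row can use $2,4$. Hence $\mathrm{OPT}=2m+\beta$, where $m$ is the number of vertices and $\beta\ge m/4$ is the independence number. The reduction thus preserves a constant gap.

It remains to realize the groups. Let $M$ bound the grid coordinates and put $\eta=M^{-2}$. Place the center $(x,y)$ at
$$\big(\epsilon x,\ \epsilon y,\ \epsilon^2(1-\eta)(x^2-y^2)/2\big).$$
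Its squared distance from $(\epsilon a,\epsilon b,1+\epsilon^2h)$ is
$$1+\epsilon^2\big[\eta x^2-2ax+(2-\eta)y^2-2by+a^2+b^2+2h\big]+O(\epsilon^4).$$
For any $x_0,y_0,l$, we can choose $a,b,h$ so that the bracket equals
$$\eta(x-x_0)^2+(2-\eta)(y-y_0)^2-\eta(l^2+1/8).$$
Let $x_0$ and $l\le M/2$ be the midpoint and half-length of an interval with integer endpoints. Then the bracket is negative exactly at the grid points of that interval in row $y_0$. Its absolute value is at least $\eta/8$ at every grid point. The coefficient of $\epsilon^4$ is polynomially bounded, so an inverse polynomial $\epsilon$ suffices.

Symmetrically, particles near $(0,0,-1)$ select arbitrary intervals in a column. This realizes all three partitions. □

### Monotone exact cover

An exact cover instance is a family of subsets of a ground set. The *defect* of a subfamily is the number of elements that it does not cover exactly once.

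**Definition 4.** (Monotone instance). An instance is *$D$-monotone on $\nu$ sites* if its sets and elements have distinct labels $(\text{kind},\text{site})$, with at most $D$ kinds and with sites in $\{1,\dots,\nu\}$, and the following hold. Sets and elements have different kinds. All sets of one kind have the same size, and their elements can be ordered so that:

- the kind of the $j$-th element depends only on $j$ and on the kind of the set, and is different for different $j$;
- for each kind of set and each $j$, the site of the $j$-th element is a strictly increasing function of the site of the set.

We use three published results.

**(A)** Under ETH, 3-SAT with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$ [18].

**(B)** There are constants $\Delta$ and $\gamma_0>0$, and a polynomial-time reduction from 3-SAT with $m_0$ clauses to 3-SAT with $m\le m_0(\log m_0)^{O(1)}$ clauses, in which each variable occurs at most $\Delta$ times. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least $\gamma_0m$ of the new clauses [19,20].

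**(C)** There are constants $c>0$ and $D_0$ such that, for every large $K$, there are $D_0$ strictly increasing partial maps of $\{1,\dots,K\}$ with the following property. The images of any set $A$ with $|A|\le K/2$ together contain at least $(1+c)|A|$ points [21].

The maps in (C) can be found by exhaustive search in time $2^{O(K)}$. The next proof combines them with two known devices: grouping variables into blocks of square-root size [22], and reading a variable from a Hadamard code [23].

**Proposition 8.** Assume ETH. There are constants $D$ and $\gamma>0$ such that no polynomial-time algorithm distinguishes the following cases for $D$-monotone instances on $\nu$ sites, each site carrying an element: an exact cover exists, or every subfamily has defect at least $\gamma\nu$.

**Proof.** **Step 1: A table of tests.** Take a formula produced by (B) and put $r=\lceil\sqrt{3m}\rceil$. Distribute its variables among $r$ rows, at most $r$ per row. A row meets at most $\Delta r$ clauses. By greedy coloring, distribute the clauses among $K=3\Delta r$ columns so that no row meets two clauses of one column. Add empty rows to obtain a $K\times K$ table.

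Give each column its own copies of the variables in its clauses. Each row and each column now has a list of at most $K$ variables.

If row $i$ meets a clause of column $j$, the test at $(i,j)$ reads the copies of that clause's variables, and those originals that lie in row $i$. It accepts if the copies satisfy the clause and agree with these originals. All other tests accept automatically. In the unsatisfiable case, every assignment to the lists fails at least $\gamma_0m=\Omega(K^2)$ tests.

**Step 2: Order-preserving constraints.** The sites are the triples $(i,j,y)$ with $y\in\{0,1\}^K$, in lexicographic order. Thus $\nu=K^22^K$. Each site carries eight bits $F,F^1,F^2,F^3,G,G^1,G^2,G^3$. For each map $\psi$ from (C), require
$$F(i,j,y)=F(i,\psi(j),y),\qquad G(i,j,y)=G(\psi(i),j,y)\tag{6}$$
wherever $\psi$ is defined. If the $h$-th row variable read by test $(i,j)$ has position $l$ in its list, require
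$$F^h(i,j,y)=F(i,j,y\oplus e_l),\tag{7}$$
where $e_l$ is the $l$-th unit vector. Impose the same requirement on $G^h$ for column variables. Call a value of the eight bits *allowed* if the test accepts the inputs $F\oplus F^h$ and $G\oplus G^h$.

The maps between sites in (6) are strictly increasing. Each map in (7) splits into two strictly increasing maps, according to the value of the flipped bit. All equalities are therefore imposed along a bounded number of strictly increasing partial maps.

If the formula is satisfiable, let $F(i,j,y)$ be the inner product modulo $2$ of $y$ with the list of row $i$. Define $G$ from the list of column $j$ in the same way. This gives allowed values that satisfy all equalities.

Conversely, suppose that allowed values violate at most $\delta\nu$ equalities. Let $\bar F_i(y)$ be the majority of $F(i,j,y)$ over $j$, and let $\bar G_j(y)$ be the majority of $G(i,j,y)$ over $i$. Applying (C) to each minority set shows that only $O(\delta\nu)$ sites disagree with these majorities.

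Each map in (7) is injective. At all but $O(\delta\nu)$ sites, the inputs of the test are therefore
$$\bar F_i(y)\oplus\bar F_i(y\oplus e_l)\quad\text{and}\quad\bar G_j(y)\oplus\bar G_j(y\oplus e_l)$$
for the relevant positions $l$. For each fixed $y$, these expressions define one assignment to all the lists. Some $y$ thus gives an assignment that fails only $O(\delta K^2)$ tests. In the unsatisfiable case, $\delta$ is consequently bounded below by a positive constant.

**Step 3: Exact cover.** Discard fixed points of the maps, whose equalities are trivial. The orbits of each map are then paths. Alternating along these paths, split the map into two maps whose domains are disjoint from their images.

Create one element for each site. For each map $\phi$ and each $s$ in its domain, create two elements at site $s$, of kinds $(\phi,0)$ and $(\phi,1)$. For each allowed value at a site $s$, create a set containing:

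- the element of site $s$;
- for each $\phi$ defined at $s$, the element of kind $(\phi,z)$ at $s$, where $z$ is the value of the bit compared along $\phi$;
- for each $\phi$ whose image contains $s$, the element of kind $(\phi,1-z)$ at $\phi^{-1}(s)$, where $z$ is the value of the compared bit at $s$.

The kind of the set records its eight bits and the domains and images that contain $s$. The instance is $D$-monotone for a constant $D$.

If exactly one set is chosen at each of $s$ and $\phi(s)$, the two elements of their equality are covered exactly once if and only if the equality holds. Satisfying values therefore give an exact cover. Conversely, a subfamily of defect $u$ gives allowed values that violate $O(u)$ equalities.

The construction takes time $2^{O(K)}=2^{o(m_0)}$. A polynomial-time distinguishing algorithm would contradict (A). □

### Hardness for geometries with a cycle

**Theorem 9.** Let $H$ be connected and contain a cycle. Consider planar images contained in a disk whose radius is the common threshold.

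*Part 1:* Deciding whether all particles can be matched is NP-hard.

*Part 2:* Under ETH, there is $\gamma_H>0$ such that no polynomial-time algorithm distinguishes images in which all particles can be matched from images in which every matching misses at least a fraction $\gamma_H$ of them.

**Proof.** Start with a $D$-monotone exact cover instance on $\nu$ sites. We construct a digraph whose arcs will be particles, using a variant of Holyer's torus gadget [24].

**Step 1: Gadgets.** For a set with $r$ elements, take the vertices $\mathbb Z_p^2$, where $p=9(r+1)$, with arcs in the directions
$$d_1=(1,0),\qquad d_2=(0,1),\qquad d_3=(-1,-1).$$
The *class* of a vertex is its coordinate sum modulo $3$. Every arc increases the class by one. A directed triangle uses each direction once. Call it *black* if the cyclic order is $d_1,d_2,d_3$, and *white* otherwise. Each arc lies in one triangle of each type.

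For $j=1,\dots,r$, translate the directed hexagon
$$(0,0),\ (1,0),\ (2,0),\ (2,1),\ (2,2),\ (1,1)$$
by $(9j,0)$ and delete its three chords. This destroys one white and three black triangles. Call the remaining vertices and arcs *private* if they are not on a hexagon.

The remaining black triangles partition the private arcs. The remaining white triangles partition the private arcs together with the hexagon arcs. The remaining triangles are connected through shared private arcs, because a walk across a hexagon can be rerouted around it.

Give each element its own directed hexagon. Identify the $j$-th hexagon of each set's gadget with the hexagon of its $j$-th element. Call the resulting digraph $\Gamma$.

No private arc joins two hexagon vertices. Every directed triangle of $\Gamma$ therefore has a private vertex, belongs to one gadget, and meets at most one hexagon. Moreover, the arcs of $\Gamma$ are partitioned into directed cycles, namely the hexagons and the black triangles.

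Let $g$ be the length of a shortest cycle of $H$. Subdivide every arc from class $2$ to class $0$ into a path of $g-2$ arcs. The new vertices and arcs are private exactly when the original arc was. There are now $g$ cyclically ordered classes, and the triangles have become directed $g$-cycles. We retain the names triangle and hexagon.

**Step 2: Heights.** Each vertex belongs to an element's hexagon or is private to a set's gadget. Give it the site of that element or set. Its kind consists of the kind of that element or set, together with its position in the hexagon or gadget.

Number the vertex kinds $1,\dots,B$, where $B$ depends only on $D$ and $g$. Put
$$h(v)=\nu\cdot\operatorname{kind}(v)+\operatorname{site}(v).$$
Call arcs $a_0,\dots,a_{g-1}$ an *ordered cycle* if $a_i$ starts in class $i$ and
$$h(\operatorname{head}a_i)\le h(\operatorname{tail}a_{i+1})\qquad\text{for all }i\bmod g.\tag{8}$$

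We claim that an ordered cycle is a triangle of $\Gamma$ whenever the two vertex kinds agree in each inequality (8).

Identifying vertices of equal kind gives the digraph built by Step 1 from one set and one element of each kind. The ordered cycle projects to a triangle in that digraph. This triangle lies in one gadget and meets at most one hexagon. If it meets the $j$-th hexagon, let $\psi$ be the increasing map from the site of the set to the site of its $j$-th element. Otherwise let $\psi$ be the identity.

Label each private arc of the ordered cycle by $\psi$ of the site of its set. Label each hexagon arc by the site of its element. By (8), the labels are nondecreasing around the cycle, so they are all equal. Since $\psi$ is injective, consecutive arcs share their endpoint. This proves the claim.

**Step 3: Placement in the plane.** Put $w=\lfloor(g-1)/2\rfloor$. Place points $o_0,\dots,o_{g-1}$ on a circle about the origin, at successive angles $2\pi w/g$, so that the vectors $u_i=o_{i+1}-o_i$ have unit length. Since $1/4\le w/g<1/2$, the radius is at most $1/\sqrt2$, and $u_{i-1},u_i$ are linearly independent.

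Represent an arc $a$ starting in class $i$ by a particle whose color is the $i$-th color of the shortest cycle. Put it at $o_i+\epsilon v$, where
$$\langle v,u_{i-1}\rangle=-h(\operatorname{tail}a),\qquad\langle v,u_i\rangle=\tfrac12-h(\operatorname{head}a).$$
By (5), for a sufficiently small inverse polynomial $\epsilon$, the distance constraints along the cycle are exactly (8).

If $\Gamma$ has $E$ arcs, each of these colors has $E/g$ particles. For every other color, put $E/g$ particles near the origin. A shortest cycle has no chords, so all other constraints of $H$ hold automatically. Matchings therefore correspond to families of arc-disjoint ordered cycles.

**Step 4: Counting.** Given an exact cover, use the white triangles of the chosen sets and the black triangles of all other sets. This matches every particle.

Conversely, let a matching leave $u$ arcs uncovered. Give each arc the value
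$$\operatorname{kind}(\operatorname{tail}a)-\operatorname{kind}(\operatorname{head}a).$$
These values sum to zero, because $\Gamma$ is partitioned into directed cycles. By (8), their sum over an ordered cycle is nonnegative. By Step 2, it is at least $1$ unless that ordered cycle is a triangle. The uncovered arcs contribute at least $-Bu$. Hence at most $Bu$ of the selected ordered cycles are not triangles.

Call an arc *faulty* if it is not in a selected triangle. There are at most $(1+gB)u$ faulty arcs. Consider a gadget with no faulty private arc. Exactly one of the two triangles at each private arc is selected. By connectedness, its selected triangles are precisely the white ones or precisely the black ones.

Choose the sets whose gadgets are white in this sense. An element is covered exactly once unless there is a faulty arc on its hexagon or among the private arcs of an attached gadget. The defect is therefore at most
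$$D(1+gB)\,u.\tag{9}$$

*Part 1:* Exact cover is NP-complete [15]. Every instance is monotone on a single site if each set and each element has its own kind. The construction is polynomial in $D$ and $\nu$. By Step 4 with $u=0$, all particles can be matched exactly when an exact cover exists.

*Part 2:* Use the instances of Proposition 8. Here $D$ and $B$ are constants and $E=O(\nu)$. If every subfamily has defect at least $\gamma\nu$, then (9) gives $u\ge\gamma_HE$ for a constant $\gamma_H>0$. The fraction of unmatched particles is $u/E$. □
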